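# Tight Bounds for Repeated Minimum-Cost Flows Over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlöter and Weismantel showed that the maximum minimum-cost flow over time problem has a repeated optimal solution if the time horizon is large. We determine, up to constant factors, how large the horizon must be and how long the non-repeated phases last. Their length does not depend on the size of the costs. We extend the result to transshipments and find the exact range of flow values for which a repeated optimum is guaranteed.

## 1 Introduction

A routing plan that runs for a long time should consist of a start-up phase, a steady state and a shut-down phase. If it does, it can be computed and stored without looking at every point in time. This paper asks when an optimal plan of this kind exists and how long its first and last phases have to be.

**Maximum Flows Over Time.** A network $\mathcal N$ is a directed graph $D=(V,A)$ with a source $s$, a sink $t$, integral capacities $u(a)\ge1$ and integral transit times $\tau(a)\ge0$. Loops and parallel arcs are allowed. A flow over time with horizon $\theta$ specifies the amount $f(a^i)$ that enters arc $a$ at time $i\in\{1,\dots,\theta-\tau(a)\}$. For all other $i$ we put $f(a^i)=0$. For $1\le\theta_1\le\theta_2\le\theta$, we call $f$ *repeated during $[\theta_1,\theta_2]$* with *steady state* $x\in\mathbb R^A$ if
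$$f(a^i)=x(a)\quad\text{for all }a\in A\text{ and }\theta_1-\tau(a)\le i\le\theta_2 .$$
After subdividing the arcs, this is the notion used in [9], up to one time step at the left end. Ford and Fulkerson [3] obtained a maximum flow over time from a single static flow, and their solution is repeated if $\theta$ is large.

**Minimum-Cost Flows Over Time.** Now let the arcs have costs $c\in\mathbb Z^A$. Finding a cheapest flow over time of a given value is NP-hard [7]. Kamiyama [6] recently proved PP-hardness, even for maximum flows in a fixed graph. Fleischer and Skutella [2] showed that waiting at intermediate nodes does not reduce the cost. Orlin [8] minimized the average cost over an infinite horizon, where the start-up phase is irrelevant. For dynamic equilibria, Cominetti, Correa and Olver [1] gave a pseudo-polynomial bound on the time needed to reach a steady state.

The work closest to ours is that of Schlöter and Weismantel [9] on the *maximum minimum-cost* problem, which asks for a cheapest maximum flow over time. Put
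$$T=\sum_{a\in A}\tau(a),\qquad M=\sum_{a\in A}|c(a)|u(a).$$
They show that a repeated optimum exists once $\theta$ exceeds an explicit threshold. This threshold is at least $48M^3T^3$, and their bound on the length of the non-repeated phases is at least $12M^2T^2$ (see (1), (6) and (8) in [9]). We know of no later improvement.

**Our Contribution.** Define
$$C=\sum_{a\in A}|c(a)|,\qquad W=\sum_{a\in A}u(a)\tau(a),\qquad U=\sum_{a:\,c(a)\ne0}u(a),$$
and
$$B=\min\{W,\,(2U+3)T\},\qquad L=B+T.$$
Thus $W$ is the amount of flow that fits into the network at one time.

**Theorem 1.** *If $\theta>2L+2CT$, then the maximum minimum-cost flow over time problem has an integral optimal solution that is repeated during $[L+1,\theta-L]$. Its steady state does not depend on $\theta$ and can be computed in polynomial time.*

Since $U,C\le M$, the threshold is at most $(6M+8)T$ and $L\le(2M+4)T$. The cubic and the quadratic bound of [9] therefore both become linear in $MT$. Moreover, $L\le W+T$ whatever the costs are.

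The question raised in [9] concerns all flow values, not only the maximum. We treat it for several terminals at once. Let $Y\subseteq V$ consist of $k\ge 2$ terminals, each of which is either a source or a sink. A supply vector $b\in\mathbb R^Y$ is non-negative on sources and non-positive on sinks. It is *feasible* if some flow over time with horizon $\theta$ realizes it. For $X\subseteq Y$, let $\nu(X)$ be the maximum value of a static flow from the sources in $X$ to the sinks outside $X$. Flows must now be allowed to be fractional, as a single half-used arc shows.

**Theorem 2.** *Let $\theta>2L+(k+1)CT$ and let $b$ be feasible with*
$$b(X)\le\theta\,\nu(X)-W\quad\text{for all }\emptyset\ne X\subsetneq Y.\tag{1}$$
*Then some minimum-cost flow over time with supplies $b$ is repeated during $[L+1,\theta-L]$. If $c\ge0$, condition (1) is needed only for sets with $\nu(X)>0$.*

For one source and one sink with static maximum flow value $\nu$, this covers all values in $[W,\theta\nu-W]$. If $c\ge0$, it covers all values in $[0,\theta\nu-W]$. Our last result shows that little more can be said.

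**Theorem 3.** *Let $T\ge2$ and $m\ge1$ be integers. There are networks on at most four nodes, with total transit time $T$, that have the following properties.*

*(a) Here $c\geq 0$, $C=1$ and $W=UT=mT$. If $\theta>T$ and a cheapest maximum flow over time is repeated during $[\theta_1,\theta_2]$, then $\theta_1>W$ and $\theta>W+T$.*

*(b) Here $c\geq 0$, $C=2m+3$ and $W=T$. For $\theta=(C-1)T/2+1$, no cheapest maximum flow over time is repeated during any interval.*

*(c) Here $c\geq 0$, $C=\nu=1$ and $W=T$. Let $\theta>2T$ with $\theta\equiv1\pmod T$, and let $0<\delta<W$. No cheapest flow over time of value $\theta\nu-\delta$ is repeated during any interval. The same holds for the value $\delta$ in a second network with these parameters and one negative cost.*

By (a), the bound $W+T$ on the non-repeated phases is optimal up to the additive term $T$. By (a) and (b), a threshold valid for all networks with parameters at most $W,T,C$ (of the above form) is at least $\max\{W+T,(C-1)T/2\}$. Ours is at most seven times this number. By (c), the range $[W,\theta\nu-W]$ cannot be enlarged, except by the two extreme values. In particular, the general question of [9] has a negative answer for arbitrarily large horizons, and the remark there that smaller values follow from the maximum case needs a restriction such as (1).

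We take several ideas from [9]: projecting walks to a static residual network, splitting the nodes along minimum cuts, and breaking ties by transit time so that going far back in time is expensive. Two ingredients replace the cycle cancelling used there.

1. The difference between a flow over time and a steady state is a flow of at most $W$ units from the times after $\theta$ to the times before $1$ (Lemma 5).
2. Optimal node potentials can be chosen non-increasing in time (Lemma 4). Each time step in which a potential exceeds its static value then uses up one of these units (Lemma 11).

## 2 Preliminaries

Paths and cycles are directed and simple. Every walk decomposes into cycles and a path between its ends, and this path is trivial if the walk is closed. We write $z^+=\max\{z,0\}$.

**The Time-Expanded Network and Flows.** Add a *root* $r$ to $D$, an arc $(r,y)$ for each source $y$, and an arc $(y,r)$ for each sink $y$. These *root arcs* have transit time $0$, cost $0$ and capacity $1+\sum_{a\in A}u(a)$, which is never attained. Let $A^+$ be the enlarged arc set. A *static circulation* is a circulation on $A^+$ that respects the capacities. The parameters $T,C,W,U$ always refer to $A$.

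For $i\in\mathbb Z$, *layer* $i$ consists of copies $v^i$ of the nodes $v\in V$. The root lies in no layer, and we put $r^i=r$. The copy $a^i$ of $a=(v,w)\in A^+$ leads from $v^i$ to $w^{i+\tau(a)}$ and inherits the capacity and cost of $a$. It is *inner* if $1\le i\le\theta-\tau(a)$. A *flow over time* is a feasible circulation $f$ on the inner copies. As in [9], there is no waiting.

The supply $b_f(y)$ of a terminal $y$ is the net flow from $r$ to the copies of $y$. We define $b_x(y)$ for a static circulation $x$ in the same way.

In Sections 4 to 7 we assume that $(V\cup\{r\},A^+)$ is strongly connected and $V\neq\emptyset$. This loses no generality. Arcs between strong components never carry flow. In a component without $r$, only arcs of transit time zero carry flow, and the same optimal integral circulation can be used in every layer. Deleting these components removes only terminals with supply zero, increases no parameter and preserves (1). If only $r$ remains, there is nothing left to prove.

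The residual network $\mathcal N_x$ of a static circulation $x$ contains $a\in A^+$ if $x(a)<u(a)$. It contains the backward arc of $a$, with negated cost and transit time, if $x(a)>0$. Under our assumption $\mathcal N_x$ is strongly connected. Indeed, a non-empty proper node set that no residual arc leaves would have positive outflow and no inflow.

**Prices and Potentials.** For *prices* $\lambda\in\mathbb R^Y$, let $c_\lambda$ agree with $c$ on $A$, and put $c_\lambda(r,y)=\lambda_y$ and $c_\lambda(y,r)=-\lambda_y$. These two formulas also hold for backward root arcs. We have $c_\lambda(f)=c(f)+\lambda^\top b_f$, and we call $f$ *$\lambda$-optimal* if it minimizes this quantity over all flows over time.

A *potential* is a real function $p$ on $r$ and the layers $1,\dots,\theta$ with $p(r)=0$. It is *optimal* if it minimizes the dual objective
$$\Phi(p)=\sum_{a=(v,w)\in A^+}u(a)\sum_{i=1}^{\theta-\tau(a)}\bigl(p(w^{i+\tau(a)})-p(v^i)-c_\lambda(a)\bigr)^+ .$$
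By linear programming duality, $f$ and $p$ are both optimal if and only if every inner copy $a^i=(y,z)$ satisfies
$$f(a^i)>0\Rightarrow p(z)-p(y)\ge c_\lambda(a),\qquad f(a^i)<u(a)\Rightarrow p(z)-p(y)\le c_\lambda(a).\tag{2}$$

## 3 The Sorting and Difference Lemma

The first lemma is a dual form of the result of Fleischer and Skutella [2] on waiting. We prove it for arbitrary costs by a rearrangement argument in the style of [5]. For a different use of time-dependent dual solutions, see [4].

**Lemma 4 (Sorting Lemma).** *There is an optimal potential with $p(v^1)\ge\dots\ge p(v^\theta)$ for all $v\in V$.*

*Proof.* Take an optimal potential and sort the values of each node in non-increasing order. We show that $\Phi$ does not increase.

The inner sum for $a=(v,w)$ equals $\int_{\mathbb R}n(\xi)\,d\xi$, where $n(\xi)$ counts the indices $1\le i\le\theta-\tau(a)$ with $p(v^i)\le\xi$ and $p(w^{i+\tau(a)})>\xi+c_\lambda(a)$. Let $\alpha$ and $\beta$ be the numbers of indices $1\le i\le\theta$ with $p(v^i)>\xi$ and with $p(w^i)>\xi+c_\lambda(a)$, respectively. Then
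$$n(\xi)\ge(\beta-\tau(a)-\alpha)^+.$$
Sorting changes neither $\alpha$ nor $\beta$. After sorting, the indices counted are those with $\alpha<i\le\beta-\tau(a)$, so equality holds. ∎

Let $\theta>T$. We call the layers $i\le0$ the *past* and the layers $i>\theta$ the *future*. Potentials are extended by $+\infty$ on the past and by $-\infty$ on the future.

Let $x$ be an integral static circulation. Consider the copies $a^i$ with at least one end in the layers $1,\dots,\theta$, that is, with $1-\tau(a)\le i\le\theta$. The graph $G_x$ contains such a copy if $x(a)<u(a)$, and its reverse if $x(a)>0$. Forgetting the layers *projects* walks in $G_x$ to walks in $\mathcal N_x$.

For a flow over time $f$, the *difference flow* $g$ on $G_x$ has value $(f(a^i)-x(a))^+$ on $a^i$ and $(x(a)-f(a^i))^+$ on its reverse.

**Lemma 5 (Difference Lemma).** *Let $K=\sum_{a\in A}\tau(a)x(a)\le W$.*

*(a) The flow $g$ is conserved at $r$ and in the layers $1,\dots,\theta$. No flow enters the future or leaves the past. Exactly $K$ units leave the future and enter the past.*

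*(b) Let $f$ be $\lambda$-optimal, let $p$ be optimal, and let $e=(y,z)$ be an arc of $G_x$. If $g(e)>0$, then $p(z)\ge p(y)+c_\lambda(e)$. If $p(z)>p(y)+c_\lambda(e)$, then $g(e)>0$.*

*Proof.* Both $f$ and the assignment $a^i\mapsto x(a)$ are conserved at the stated nodes. Among the copies considered, each arc $a$ has $\tau(a)$ with tail in the past and $\tau(a)$ with head in the future. On these $f$ vanishes, so $g$ sends $x(a)$ units backwards. This gives (a).

For inner copies and their reverses, (b) follows from (2). The remaining forward arcs leave the past or enter the future. They carry no flow and violate the strict inequality. The remaining backward arcs enter the past or leave the future. They carry flow and satisfy the strict inequality. ∎

A cycle in the support of $g$ avoids the past and the future. Reducing $g$ along it moves $f$ towards $x$ and gives another flow over time. We call this *cancelling* the cycle.

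## 4 Overview of a Construction

Theorems 1 and 2 follow from one statement about $\lambda$-optimal flows, which we prove for two kinds of prices.

* **Case I.** We have $\max\lambda-\min\lambda<(k-1)C+1$. Put $\rho=(k+1)C$.
* **Case II.** We have $Y=\{s,t\}$ and $\lambda_t-\lambda_s=\Lambda:=2C(|V|\theta+2)+1$. Put $\rho=2C$.

In Case II, an augmenting path in the time-expanded network has $c$-cost at most $\theta C<\Lambda$. Hence the $\lambda$-optimal flows are exactly the cheapest maximum flows over time.

In Case II we also split the nodes. Take the residual network of a static maximum $s$-$t$ flow and delete $r$. Let $V(s)$ consist of the nodes reachable from $s$, let $V(t)$ consist of the nodes that can reach $t$, and let $\overline V$ be the rest. These sets do not depend on the maximum flow, and all maximum flows agree on the arcs between them. The flows inside the three sets can therefore be optimized independently.

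The *blocks* are $V(s)$ and $V(t)$ in Case II. In Case I the only block is $V$, and $\overline V=\emptyset$. Let $R=V\setminus\overline V$ be the union of the blocks.

> **Construction.**
>
> *Step 1.* In Case I, let $x$ be an integral static circulation that minimizes $(c_\lambda,\tau)$ lexicographically. In Case II, let $x$ be an integral static maximum flow, viewed as a circulation, that lexicographically minimizes $(c,\tau)$ inside each block and $(\tau,c)$ inside $\overline V$.
>
> *Step 2.* Among the integral $\lambda$-optimal flows over time, return a flow $f$ that minimizes $\sum|f(a^i)-x(a)|$, summed over the inner copies.

Both choices are possible because flow polytopes are integral.

**Lemma 6.** *If $\theta>2L+\rho T$, then $f$ is repeated during $[L+1,\theta-L]$ with steady state $x$.*

We assume this bound on $\theta$ in the next two sections. We will see that the difference flow consists of $K$ paths. Each runs from the future to the root within the last $L$ layers, and then from the root to the past within the first $L$ layers.

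## 5 Analysis of Step 1

In Case II, no arc of $\mathcal N_x-r$ leaves $V(s)$ or enters $V(t)$. A walk that avoids $r$ thus visits $V(t),\overline V,V(s)$ in this order, possibly skipping some of them. In both cases, such a walk meets each block in one contiguous piece at most, and a cycle that avoids $r$ lies in a block or in $\overline V$.

**Lemma 7.** *The following hold in $\mathcal N_x$.*

*(a) Every cycle in $R\cup\{r\}$ has $c_\lambda\ge0$. Every cycle in $R$ with $\tau<0$ has cost at least $1$.*

*(b) Every cycle in $\overline V$ has $\tau\ge0$, and it has $c\ge0$ if $\tau=0$.*

*Proof.* Except for cycles through $r$ in Case II, this follows from the choice of $x$ and the integrality of $c$. Such a cycle either consists of a root arc and its reverse, or it starts with $(r,t)$ and ends with $(s,r)$. Its cost is $0$ or at least $\Lambda-C>0$, respectively. ∎

By Lemma 7(a), $c_\lambda$-distances in the subnetwork of $\mathcal N_x$ induced by $R\cup\{r\}$ are well defined. For its nodes put
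$$\pi^+(v)=\operatorname{dist}(r,v),\qquad\pi^-(v)=-\operatorname{dist}(v,r).$$
An arc $e=(v,w)$ of this subnetwork has *reduced cost* $\tilde c(e)=c_\lambda(e)+\pi^+(v)-\pi^+(w)\ge0$. We call $e$ and its copies *tight* if $\tilde c(e)=0$.

**Lemma 8.** *The values $\pi^\pm(v)$ are finite, and*
$$\sum_{\text{blocks }X}\ \max_{v\in X}\bigl(\pi^+(v)-\pi^-(v)\bigr)<\rho+1.$$
*In Case II we also have $\pi^+\le\lambda_s+C$ on $V(s)$ and $\pi^+\ge\lambda_t-C$ on $V(t)$.*

*Proof.* Recall that $\mathcal N_x$ is strongly connected. In Case I this gives $\pi^+\le\max\lambda+C$ and $\pi^-\ge\min\lambda-C$, as required.

In Case II, a path from $v\in V(s)$ to $r$ stays in $V(s)$ and ends with $(s,r)$. Similarly, a path from $r$ to $v\in V(t)$ starts with $(r,t)$ and stays in $V(t)$, which gives $\pi^+(v)\ge\lambda_t-C$. It follows that both blocks are strongly connected. The static maximum flow value is positive, so both root arcs are present in both directions.

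For $y\in\{s,t\}$, let $C_y$ be the sum of $|c(a)|$ over the arcs inside $V(y)$. On $V(y)$ we have $\pi^+\le\lambda_y+C_y$ and $\pi^-\ge\lambda_y-C_y$. Finally, $2C_s+2C_t\le 2C=\rho$. ∎

The *descent* of a path in $G_x-r$ is the layer of its first node minus the layer of its last node.

**Lemma 9.** *Let a path in $G_x-r$ consist of a path $Q$ followed by one arc $e$. Decompose the projection of $Q$ into a path and cycles, and let $N$ be the number of these cycles with $\tau<0$. Then the descent is at most $(N+1)T$. Each of the $N$ cycles lies in a block and has cost at least $1$.*

*Proof.* The path of the decomposition, followed by the projection of $e$, contains no residual arc twice. Its transit time is therefore at least $-T$. The same bound holds for each cycle. The last statement follows from Lemma 7. ∎

## 6 Analysis of Step 2

Let $g$ be the difference flow of $f$ and $x$, and fix a potential $p$ as in Lemma 4.

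We first observe that the support of $g$ contains no cycle. By the choice of $f$, it suffices to show that such a cycle $Z$ would have $c_\lambda(Z)\ge0$, since we could then cancel one unit along it.

* If the projection of $Z$ avoids $\overline V$, apply Lemma 7(a).
* If it meets $\overline V$ and avoids $r$, it lies in $\overline V$ and has transit time zero. By Lemma 7(b), all cycles in its decomposition have $\tau=0$ and $c\ge0$.
* If it meets both $\overline V$ and $r$, then $Z$ leaves $r$ to a copy of $t$ and returns from a copy of $s$. Its cost is at least $\Lambda-\theta C>0$.

As $g$ is integral, it decomposes into $K$ unit paths from the future to the past. We fix such a decomposition and call its members the *$g$-paths*.

### 6.1 Bounding the Potentials

A node is *early* if it lies in the past, or if it is a node $v^i$ with $v\in R$ and $p(v^i)>\pi^+(v)$. It is *late* if it lies in the future, or if it is a node $v^i$ with $v\in R$ and $p(v^i)<\pi^-(v)$.

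In Case II we need a reference value on $\overline V$ as well. Since $\Lambda-4C>2C|V|\theta$, there is a number $\mu$ with
$$\lambda_s+2C<\mu<\lambda_t-2C\quad\text{and}\quad|p(v^i)-\mu|>C\ \text{ for all }v^i.\tag{3}$$
Put $\pi^+(v)=\mu$ for $v\in\overline V$. In both cases define
$$q(v^i)=p(v^i)-\pi^+(v),\qquad q(r)=0,\qquad S=\{z:q(z)>0\}.$$
If $e=(y,z)$ projects into $R\cup\{r\}$ and $g(e)>0$, then Lemma 5(b) gives
$$q(z)\ge q(y)+\tilde c(e).\tag{4}$$

**Lemma 10.** *Let $e=(y,z)$ satisfy $g(e)>0$ and $q(y)\ge0$. Then either $q(z)>0$, or $q(y)=q(z)=0$ and $e$ is tight. In particular, every $g$-path enters $S$ exactly once and never leaves it.*

*Proof.* If $e$ projects into $R\cup\{r\}$, use (4). Otherwise we are in Case II, and $e$ projects to an arc from $V(t)\cup\overline V$ to $\overline V\cup V(s)$. From $q(y)\ge0$, Lemma 8 and (3) we get $p(y)>\mu+C$. Hence $p(z)>\mu$ by Lemma 5(b). As $\pi^+\le\mu$ on $\overline V\cup V(s)$, we conclude that $q(z)>0$. ∎

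**Remark 1.** Reverse all arcs, exchange sources and sinks, replace layer $i$ by layer $\theta+1-i$, and negate $\lambda$ and $p$. This preserves both cases, both steps of the construction and the monotonicity of $p$. It reverses the $g$-paths and turns $\pi^\pm$ into $-\pi^\mp$. Statements about early nodes thus yield mirrored statements about late nodes.

The next lemma is the core of the proof.

**Lemma 11.** *Early nodes lie in layers $i\le B$. Late nodes lie in layers $i>\theta-B$.*

*Proof.* By Remark 1 it suffices to treat early nodes. Fix $v\in R$. Since $p$ is sorted, there is an $h\in\{0,\dots,\theta\}$ such that $v^j\in S$ if and only if $j\le h$. We must show that $h\le B$.

Let $P$ be a shortest $r$-$v$ path in $R\cup\{r\}$. All its arcs are tight. For each integer $j$ with $\tau(P)<j\le h$, let $P_j$ be the lifting of $P$ to the layers that ends in $v^j$. Its first arc ends in layer $j-\tau(P)\ge1$. The paths $P_j$ are pairwise arc-disjoint.

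As $r\notin S$ and $v^j\in S$, the path $P_j$ contains an arc $e_j=(y,z)$ with $q(y)\le0<q(z)$. We check that $e_j$ belongs to $G_x$. The node $y$ is not in the past, and $z$ is not in the future. If $y=r$, then $z$ lies in a positive layer. If $y\ne r$, then $e_j$ cannot join the future to the past, because $\theta>T$. In either case one end lies in the layers $1,\dots,\theta$.

Since $e_j$ is tight, we have $p(z)>p(y)+c_\lambda(e_j)$. By Lemma 5(b), some $g$-path $Z_j$ uses $e_j$. The arcs $e_j$ are distinct and all enter $S$, so the paths $Z_j$ are distinct by Lemma 10. Hence $h\le K+\tau(P)$. Every forward arc $a$ of $P$ has $x(a)\le u(a)-1$, and therefore
$$h\le K+\tau(P)\le\sum_{a\in A}\tau(a)u(a)=W.$$

It remains to show that $h\le(2U+3)T$. Let $3T<j\le h$. The head of $e_j$ lies in a layer at least $j-T>2T$. From there on $Z_j$ stays in $S$ and thus avoids $r$.

Consider the part of $Z_j$ that starts at its last node above layer $2T$, and delete the first arc. What remains has descent greater than $T$, and all its nodes but the last lie in the layers $1,\dots,2T$. Lemma 9 yields a cycle of positive cost in the projection of these nodes. So $Z_j$ uses, in one of the two directions, a copy of an arc $a\in A$ with $c(a)\ne0$ inside these layers. The total value of $g$ on such copies is at most $2TU$. Therefore $h-3T\le2TU$. ∎

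### 6.2 Bounding the Height of Each Path

**Lemma 12.** *Every $g$-path passes through $r$.*

*Proof.* Suppose that some $g$-path avoids $r$. Let $z$ be its first early node, and let $y$ be the last late node before $z$. By Lemma 11, the subpath from $y$ to $z$ has descent greater than $\theta-2B>(\rho+2)T$. Without its first arc, it still has descent greater than $(\rho+1)T$.

Let $Q$ be obtained by deleting the last arc as well. By Lemma 9, the decomposition of the projection of $Q$ contains at least $\rho+1$ cycles that lie in blocks and have cost at least $1$. The cost of a cycle equals its reduced cost, and reduced costs are non-negative. Thus the arcs of $Q$ inside blocks have total reduced cost at least $\rho+1$.

On the other hand, no node of $Q$ is early or late. Its nodes $v^i$ with $v\in R$ therefore satisfy $\pi^-(v)-\pi^+(v)\le q(v^i)\le0$. The part of $Q$ in a block $X$ is contiguous, so by (4) its reduced cost is at most $\max_{v\in X}(\pi^+(v)-\pi^-(v))$. Summing over the blocks contradicts Lemma 8. ∎

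**Lemma 13.** *On every $g$-path, the nodes after $r$ lie in layers $i\le L$, and the nodes before $r$ lie in layers $i>\theta-L$.*

*Proof.* By Remark 1 it suffices to prove the first statement. By Lemma 10, all nodes after $r$ have $q\ge0$. Let $y$ be such a node. If it is early, apply Lemma 11. Otherwise follow the path from $y$ to the next early node $z$, and let $Q$ be this subpath without its last arc.

All nodes of $Q$ that project into $R$ have $q=0$, so by (4) the arcs of $Q$ inside blocks are tight. The projection of $Q$ thus contains no cycle of positive cost in a block. By Lemma 9, the descent from $y$ to $z$ is at most $T$. Hence $y$ lies in a layer at most $B+T=L$. ∎

### 6.3 Final Steps of the Analysis

*Proof of Lemma 6.* By Lemmas 12 and 13, a copy on which $f$ differs from $x$ lies entirely in the layers $i\le L$ or entirely in the layers $i>\theta-L$, apart from a possible end at $r$. A copy $a^i$ with $L+1-\tau(a)\le i\le\theta-L$ is of neither kind. ∎

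*Proof of Theorem 1.* Apply Lemma 6 in Case II. Step 1 then depends neither on $\theta$ nor on $\lambda$, and it consists of static maximum flow and minimum-cost flow computations. ∎

**Corollary 14.** *Let $x$ be the steady state of Theorem 1. There is a constant $\kappa$ such that a cheapest maximum flow over time costs $\theta\,c(x)+\kappa$ for all $\theta>2L+2CT$. Optimal solutions for all these horizons can be found at once, in time polynomial in $L$ and the encoding length of $(\mathcal N,c)$.*

*Proof.* Fix $f(a^i)=x(a)$ on the $\theta-2L+\tau(a)$ copies of each arc $a$ covered by Theorem 1. What remains is a static problem of finding a cheapest maximum flow on the first $L$ and the last $L$ layers, with prescribed node balances. It does not depend on $\theta$. ∎

**Remark 2.** A sorted potential satisfies (2) on unused holdover arcs $(v^i,v^{i+1})$ of cost zero. So $\lambda$-optimal flows stay optimal if waiting is allowed, and Theorems 1 and 2 hold in that model too.

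## 7 Prescribed Values and Supplies

To reduce Theorem 2 to Case I, we show that (1) rules out large gaps between prices.

**Lemma 15.** *Let $\theta>T$ and $\emptyset\ne X\subsetneq Y$. Suppose that $\lambda_{y'}-\lambda_y>C$ for all $y\in X$ and $y'\in Y\setminus X$. Then every $\lambda$-optimal flow $f$ satisfies $b_f(X)\ge\theta\nu(X)-W$. If $c\ge0$, it also satisfies $b_f(X)\ge0$.*

*Proof.* Let $x$ be an integral static circulation minimizing $c_\lambda$. If $b_x(X)<\nu(X)$, some cycle of $\mathcal N_x$ increases $b_x(X)$. It leaves $r$ to some $y\in X$ and returns from some $y'\notin X$, so its cost is at most $\lambda_y-\lambda_{y'}+C<0$. This is impossible, and hence $b_x(X)\ge\nu(X)$.

Let $g$ be the difference flow of $f$ and $x$. Then $b_f(X)-\theta b_x(X)$ is the net flow of $g$ from $r$ to the copies of $X$. By Lemma 5(a), $g$ decomposes into cycles and paths, where the paths have total value at most $W$. The paths contribute at least $-W$ to this net flow.

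A cycle with a negative contribution leaves $r$ to a copy of some $y'\notin X$ and returns from a copy of some $y\in X$. Since $\mathcal N_x$ has no negative cycle, its cost is at least $\lambda_{y'}-\lambda_y-C>0$. Cancelling it would improve $f$. This proves the first statement.

If $c\ge0$, decompose $f$ itself into cycles. A cycle that contributes negatively to $b_f(X)$ has positive $c_\lambda$-cost and could be removed. Hence there is none. ∎

*Proof of Theorem 2.* By linear programming duality, the minimum cost for supplies $b$ is the maximum of
$$\Gamma(\lambda)=\min_f\bigl(c(f)+\lambda^\top(b_f-b)\bigr).$$
The maximizers form a non-empty polyhedron. Choose one for which $\max\lambda-\min\lambda$ is smallest.

Suppose that two consecutive prices, in sorted order, differ by more than $C$. Let $X$ be the set of terminals below this gap, and obtain $\lambda'$ by raising the prices in $X$ by a small $\varepsilon>0$. The flow polytope has finitely many vertices, so some $f$ is optimal for both $\lambda$ and $\lambda'$.

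Lemma 15 and (1) give $b_f(X)\ge b(X)$. If $c\ge0$ and $\nu(X)=0$, this holds without (1), because feasibility forces $b(X)\le0$. Thus
$$\Gamma(\lambda')=\Gamma(\lambda)+\varepsilon\bigl(b_f(X)-b(X)\bigr)\ge\Gamma(\lambda),$$
contrary to the choice of $\lambda$. We conclude that $\max\lambda-\min\lambda\le(k-1)C$.

Let $F$ be the face of $\lambda$-optimal flows. The cheapest flows with supplies $b$ are exactly the flows $f\in F$ with $b_f=b$. In particular, $b$ lies in the polytope $\Pi=\{b_f:f\in F\}$.

Each vertex $b'$ of $\Pi$ is the unique minimizer over $\Pi$ of some linear function $\eta$. For small $\varepsilon>0$, every $(\lambda+\varepsilon\eta)$-optimal flow lies in $F$ and has supplies $b'$, and the prices $\lambda+\varepsilon\eta$ fall under Case I. By Lemma 6, one of these flows is repeated during $[L+1,\theta-L]$. A suitable convex combination of the flows obtained in this way lies in $F$, has supplies $b$, and is repeated during the same interval. ∎

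## 8 Lower Bounds

All but one of our examples use the nodes $s,v,w,t$, the arcs $(s,v)$ and $(w,t)$, and two parallel arcs from $v$ to $w$, called *fast* and *slow*. The slow arc has transit time $T$, and all other arcs have transit time $0$. Unless stated otherwise, capacities are $1$ and costs are $0$.

Let $y_i$ be the flow entering the slow arc at time $i$, so that $y_i=0$ outside $[1,\theta-T]$. If a flow is repeated during an interval that starts at $j$, then
$$y_{j-T}=y_{j-T+1}=\dots=y_j.\tag{5}$$

**Observation 1.** *Let $\theta>T$ and $\theta\equiv1\pmod T$. Suppose that $y_i=\eta$ for all $i\equiv1 \pmod T$ in $[1,\theta-T]$, and that $y_i<\eta$ throughout another residue class. Then the flow is not repeated during any interval.*

Indeed, every window $[j-T,j]$ with $1\le j\le\theta$ contains an index of each of the two kinds.

*Proof of Theorem 3(a).* Give $(s,v)$ capacity $m+1$ and the other arcs capacity $m$. The fast arc has cost $1$.

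A maximum flow saturates $(w,t)$ at all times. At time $i$, the fast arc then carries $m-y_{i-T}$ and $(s,v)$ carries $m-y_{i-T}+y_i$. The constraints are $0\le y_i\le m$ and $y_i\le y_{i-T}+1$, and the cost is $\theta m-\sum_iy_i$. So the unique optimum is
$$y_i=\min\{m,\lceil i/T\rceil\}\quad\text{for }1\le i\le\theta-T.$$
The window in (5) meets $[1,\theta-T]$, where $y$ is positive, and so it must lie inside this interval. Then $y_{j-T}=y_j$ forces $j>mT$. Hence $W<j\le\theta-T$. ∎

*Proof of Theorem 3(b).* Give the fast arc cost $2$, and add a second arc from $s$ to $v$ with cost $2m+1$. We have $\theta=(m+1)T+1$.

A maximum flow again saturates $(w,t)$, and any values $y_i\in[0,1]$ are possible on $[1,\theta-T]$. The least cost for given $y$ is
$$2\theta-2\sum_iy_i+(2m+1)\sum_i(y_i-y_{i-T})^+ .$$
The last two terms split over the residue classes modulo $T$. A class with $n$ indices in $[1,\theta-T]$ and largest value $\eta$ contributes at least $(2m+1-2n)\eta$, with equality exactly if $y$ is constant on these indices.

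The class of $1$ has $n=m+1$, and all others have $n=m$. So in every optimum $y$ equals $1$ on the former and $0$ on the latter. Observation 1 applies. ∎

*Proof of Theorem 3(c).* Write $\theta-T=nT+1$ with $n\ge1$. For a residue class $I\subseteq[1,\theta]$ modulo $T$, let $\eta_I=\max_{i\in I}y_i\le 1$, and let $d_I$ be the amount sent at times in $I$. Flow never changes its class.

In the first network the fast arc has cost $1$, and the value is $\theta-\delta$. For $j\in I$, flow conservation gives
$$d_I+y_j=\sum_{i\in I,\,i\le j}f\bigl((s,v)^i\bigr)+\sum_{i\in I,\,i>j}f\bigl((w,t)^i\bigr)\le|I|.$$
Hence $\sum_I\eta_I\le\delta$. Conversely, take any numbers $\eta_I\in[0,1]$ with sum $\delta$. Sending $\eta_I$ over every inner slow copy and $1-\eta_I$ over every fast copy in class $I$ gives a flow of value $\theta-\delta$. Every flow of this value costs $\theta-\delta-\sum_iy_i$.

The second network consists of the arcs $(s,v)$ and $(v,t)$ and a slow loop at $v$ with cost $-1$. The value is $\delta$. Here $\eta_I\le d_I$, so again $\sum_I\eta_I\le\delta$. Any numbers $\eta_I\in[0,1]$ with sum $\delta$ are realized by keeping $\eta_I$ units on the loop from the first to the last time in $I$. The cost is $-\sum_iy_i$.

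In both networks an optimum thus maximizes $\sum_iy_i$. Writing $\eta_1$ for the value of the class of $1$, we have
$$\sum_iy_i\le n\sum_I\eta_I+\eta_1\le n\delta+\min\{1,\delta\},$$
and the upper bound is attained. So in every optimum $y$ is constant on each class within $[1,\theta-T]$, the $\eta_I$ sum to $\delta$, and $\eta_1=\min\{1,\delta\}>\delta/T$. Some class has $\eta_I<\eta_1$, and Observation 1 applies. ∎

## References

[1] R. Cominetti, J. Correa and N. Olver. Long term behavior of dynamic equilibria in fluid queuing networks. arXiv:2112.10412.

[2] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing* 36 (2007), 1600–1630.

[3] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research* 6 (1958), 419–433.

[4] D. Frascaria and N. Olver. Algorithms for flows over time with scheduling costs. arXiv:1912.00082.

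[5] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, Chapter X. Cambridge University Press, 1934.

[6] N. Kamiyama. Hardness of the bounded-cost dynamic flow problem in a fixed graph. arXiv:2612.05707.

[7] B. Klinz and G. J. Woeginger. Minimum-cost dynamic flows: the series-parallel case. *Networks* 43 (2004), 153–162.

[8] J. B. Orlin. Minimum convex cost dynamic network flows. *Mathematics of Operations Research* 9 (1984), 190–207.

[9] M. Schlöter and R. Weismantel. Minimum-cost flows over time. arXiv:2206.00526.
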